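# Many-User Degrees of Freedom of the Fast-Fading MIMO Downlink When Only Scheduled Users Report Delayed CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station with $M$ antennas serves $N$ single-antenna users over channels that fade independently from slot to slot. It obtains coarse channel state information (CSI) of $o(\log \mathrm{SNR})$ bits per slot from all users, and exact but delayed CSI only from the users it schedules. We determine the sum degrees of freedom $D$ in two many-user limits, over all adaptive schedulers and all codes, linear or not. If at most $L$ users are scheduled in each slot, then $D\le L/\ln(1+L)$, and for $M\ge L+1$ this value is approached exponentially fast in $N$. If instead $\bar L$ users are scheduled per slot on average, then $D\ln D\le \bar L$, with equality as $M,N\to\infty$. The first bound is met by a scheme of Maddah-Ali and Tse. The second is met by a new policy that repeatedly compresses the pending traffic.

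**Keywords:** Degrees of Freedom, Delayed Channel State Information, Multi-User MIMO, Scheduling

## I. Introduction

A multi-antenna base station (BS) needs accurate channel state information at the transmitter (CSIT) to serve several users at once. Maddah-Ali and Tse (MAT) showed that this information helps even when it is completely outdated [2]. With $M\ge N$ antennas, the optimal sum degrees of freedom (DoF) is then $N/(1+\frac12+\dots+\frac1N)$. However, the number of accurate channel reports that their scheme needs per slot grows linearly with $N$.

Ouyang, Prasad and Rangarajan [1] proposed a more economical arrangement, in which every user supplies coarse current CSI and only the scheduled users supply fine delayed CSI. They fixed a two-user MAT-type transmission scheme and found a near-optimal scheduler for it, leaving the choice of precoders open. This raises a basic question. If the scheduler and the transmission scheme are both unrestricted, how much can a fixed number of delayed reports achieve in a large user population?

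The answer is known for two users [3]. For more users, [4] gives an inner bound with two antennas that reaches $3/2$ DoF at $9/8$ reports per slot. The best converse we know of that stays finite as $N\to\infty$ is that of [5], which gives $D\le 1+\bar L$ in this limit. Fixed feedback patterns are treated in [6] for linear schemes, and [7] treats imperfect current CSIT when all users supply delayed CSIT. None of these works determines even the order of growth of $D$ in the feedback budget.

For fading that is independent across slots, our contributions are the following.

- We prove a converse that covers arbitrary codes, adaptive scheduling and arbitrary side information of $o(\log\mathrm{SNR})$ bits per slot.
- With at most $L$ scheduled users per slot and $M\ge L+1$, the many-user DoF is exactly $L/\ln(1+L)$. The matching scheme was designed in [2] for a shortage of antennas, where it can be suboptimal. It turns out to be asymptotically optimal for a shortage of feedback.
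- With only an average budget, and with $M,N\to\infty$, the cost of $D$ degrees of freedom is exactly $D\ln D$ reports per slot. When both budgets are imposed and $M,N\ge L\ge2$, we determine $D$ within a factor $1+1/\ln L$.

Below, $\log$ has base 2, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathrm{KL}$ is relative entropy. The floor $\lfloor\cdot\rfloor$ acts on each real and imaginary part. For a sequence $x[1],\dots,x[n]$, we write $x^k$ for its first $k$ terms and $x$ for all of it. For a set $B$ of users, $W_B=(W_i)_{i\in B}$ and $B+i=B\cup\{i\}$.

## II. System Model and Problem Formulation

### A. Channel Model

In slot $k=1,\dots,n$, user $i$ receives

$$Y_i[k]=\mathbf h_i[k]X[k]+Z_i[k],$$

where $\mathbf h_i[k]\in\mathbb C^{1\times M}$, the noise is i.i.d. $\mathcal{CN}(0,1)$, and $\frac1n\sum_kE\|X[k]\|^2\le P$. The messages $W=(W_1,\dots,W_N)$ are independent and uniform, with rates $R_1,\dots,R_N$. Messages, channels and noise are mutually independent. The matrix with rows $\mathbf h_i[k]$ is denoted $\mathbf H[k]$.

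The channel vectors are independent over users and slots, and identically distributed over slots. For some constant $c_0\ge M$, all unit vectors $\mathbf e$ and all $\epsilon>0$, we assume

$$E\|\mathbf h_i[k]\|^2\le c_0,\qquad \Pr\big(|\mathbf h_i[k]\mathbf e|\le\epsilon\big)\le c_0\epsilon^2. \tag{1}$$

This covers Rayleigh and Rician fading with nonsingular, user-dependent covariances. As in [2], the channel changes in every slot, whereas [1] holds it constant over three slots.

### B. Scheduling and Hybrid Feedback

In slot $k$ the BS schedules a set $A[k]$ of users. Each of them reports $\mathbf h_i[k]$ exactly at the end of the slot. All users may listen in all slots.

All other side information is collected in a random variable $\Omega$ with at most $2^{nb}$ values, where $b=b(P)=o(\log P)$. It includes the schedule $A[1],\dots,A[n]$, and it may depend in any way, even noncausally, on the messages, channels and noise. For example, $b=N\log|\mathcal C|+N$ accommodates any adaptive scheduler together with current estimates from a coarse codebook $\mathcal C$, as in [1].

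The input $X[k]$ is an arbitrary function of $W$, $\Omega$ and the reports from slots before $k$. User $i$ decodes from $(Y_i,\Omega,\mathbf H)$. Our achievable policies use deterministic schedules and make no use of coarse information.

### C. Feedback Budgets and Sum DoF

Fix an integer $1\le L\le N$ and a real $0\le\bar L\le L$. We require

$$|A[k]|\le L\ \text{ for all }k,\qquad \frac1n\sum_kE|A[k]|\le\bar L.$$

Taking $\bar L=L$ leaves only the per-slot budget, and taking $L=N$ leaves only the average budget. Let $C(P)$ be the supremum of the sum rates achievable with vanishing error probability. We study

$$D=\limsup_{P\to\infty}\frac{C(P)}{\log P}.$$

Serving a single user shows that $D\ge1$.

## III. Optimal Scheduling and Feedback Policies

Both policies below are finite linear schemes in which, without noise, every user almost surely recovers its symbols. Such a scheme achieves a sum DoF equal to its number of symbols per slot.

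To see this, let the noiseless scheme send $\mathbf T_k\mathbf s$ in slot $k$, where $\mathbf s$ is a white Gaussian data vector of unit total power. Send $\sqrt P\,\mathbf T_k\mathbf s/(1+\|\mathbf T_k\|)$ instead. A user with $m$ symbols undoes the scaling and applies its linear decoder. It obtains its symbols in Gaussian noise of covariance $\Sigma/P$, where $\Sigma$ is almost surely finite and does not depend on $P$. Coding across repetitions gives at least $mE\log(1+P/\|\Sigma\|)$ bits per repetition. By Fatou's lemma, this is at least $(m-o(1))\log P$.

### A. Policy for a Per-Slot Budget

The following is a consequence of [2, Theorem 4]. Appendix A recalls the scheme and counts its reports.

**Lemma 1.** If $M\ge L+1$ and $\bar L=L$, then

$$\frac1D\le\frac{\ln(1+L)}{L}+\frac1{N-L+1}\Big(\frac L{L+1}\Big)^{N-L}.$$

### B. Compression Policy for an Average Budget

Assume $M\ge L$ and serve a fixed set of $L$ users. A *task of size $(d,m)$* consists of deterministic matrices $\mathbf V_1,\dots,\mathbf V_L\in\mathbb C^{m\times d}$. In an instance of the task, the BS holds an arbitrary $\mathbf s\in\mathbb C^d$ and user $i$ must obtain $\mathbf V_i\mathbf s$. Broadcasting $\mathbf s$ solves an instance in $d$ slots with no reports.

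A *reporting slot* is one in which all $L$ users are scheduled. The next lemma uses reporting slots to shorten the broadcast without increasing any user's demand.

**Lemma 2.** Consider a task of size $(d,m)$, a positive integer $q$ dividing $m$, and $\epsilon>0$. There exist an integer $\nu$ and a second task of size $(d^+,\nu m)$, with

$$d^+\le(1+\epsilon)\frac q{q+1}\,\nu d,$$

such that $\nu$ instances of the first task are almost surely solved by $\nu m/q$ reporting slots followed by one instance of the second task.

*Proof.* See Appendix B. ∎

The factor $q/(q+1)$ is the one found by Yao and Jafar for generic linear computation broadcast over finite fields [9]. Like theirs, our construction uses the monomial alignment of [10], which was applied with delayed CSIT in [11]. What matters here is that the demands may be arbitrary and that the output is again a deterministic task. The step can therefore be iterated.

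Define

$$\varphi(f)=e^{-f}+\frac fL,\qquad T=\min\{\varphi(f):0\le f\le\bar L\varphi(f)\}. \tag{2}$$

**Proposition 1.** If $M\ge L$, then $1/D\le T$.

*Proof.* Fix $f$ feasible in (2). Start with the task of size $(Lq,q)$ in which each user wants $q$ private symbols. Apply Lemma 2 successively $r=\lfloor fq\rfloor$ times, and broadcast the final vector.

Per original symbol, each application costs $1/q$ reports and $1/(qL)$ slots. The broadcast costs at most $((1+\epsilon)q/(q+1))^r$ slots per symbol. Let $\epsilon\to0$ and then $q\to\infty$. The reports per symbol are at most $f$, and the bound on the slots per symbol tends to $\varphi(f)$. Padding with idle slots to at least $\varphi(f)$ slots per symbol meets the average budget. ∎

### C. Optimality of the Policies

For $\lambda\in[0,1]$, define a weight on $[0,1]$ and its integral by

$$w(p)=\min\Big\{1,\frac{1+L\lambda}{1+Lp}\Big\},\qquad I_\lambda=\int_0^1w(p)\,dp=\lambda+\Big(\lambda+\frac1L\Big)\ln\frac{1+L}{1+L\lambda}. \tag{3}$$

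**Proposition 2.** There is a constant $c=c(M,N,c_0)$ such that, for all $P\ge16$ and $\lambda\in[0,1]$,

$$I_\lambda\,C(P)\le(1+\lambda\bar L)\log P+c\,(b+\log\log P).$$

In particular, $I_\lambda D\le1+\lambda\bar L$.

*Proof.* See Appendix C. ∎

The proof has two main ingredients. First, an unscheduled user benefits from a slot only to the extent that it eventually learns the leading bits of the entire transmit vector. Second, the users are revealed in a random order, and a user revealed at time $p$ receives weight $w(p)$. A slot with $j$ scheduled users then contributes at most $1+\lambda j$ to the weighted DoF.

The main results follow.

**Theorem 1 (per-slot budget).** For all $M$, $N$ and $\bar L$,

$$D\le\frac L{\ln(1+L)}.$$

If $M\ge L+1$ and $\bar L=L$, then $D$ converges to this value exponentially fast as $N\to\infty$.

*Proof.* Take $\lambda=0$ in Proposition 2 and use Lemma 1. ∎

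**Theorem 2 (average budget).** For all $M$, $N$ and $L$,

$$D\ln D\le\bar L. \tag{4}$$

If $M\ge L$, then

$$T-\frac1L\le\frac1D\le T, \tag{5}$$

and for $L\ge2$ these two bounds differ by a factor of at most $1+1/\ln L$. If $\bar L$ is fixed and $M,N,L\to\infty$, then $D$ converges to the root $D^*\ge1$ of $D^*\ln D^*=\bar L$.

*Proof.* Since $w(p)\ge\min\{1,\lambda/p\}$, we have $I_\lambda\ge\lambda(1+\ln(1/\lambda))$. Choosing $\lambda=1/D$ in Proposition 2 gives (4).

The right side of (5) is Proposition 1. For the left side, note that the feasible values in (2) form an interval starting at $0$, and that $\varphi$ decreases until its minimum at $f=\ln L$. If $\ln L$ is feasible, then $T-1/L=(\ln L)/L$ and Theorem 1 applies. Otherwise $T=\varphi(f)$ with $f=\bar LT<\ln L$. For $\lambda=e^{-f}-1/L$, (3) gives

$$I_\lambda\ge\lambda+fe^{-f}=T(1+\lambda\bar L)-\frac1L,$$

and Proposition 2 yields $1/D\ge T-1/L$. The stated factor follows from $T\ge(1+\ln L)/L$.

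Finally, lower the per-slot budget to $K=\min\{M,L\}$. The value $f=\ln D^*$ is feasible in (2), so $1/D\le1/D^*+(\ln D^*)/K$. Together with (4), this proves the limit. ∎

## IV. Numerical Results

The table evaluates the two limits and the earlier many-user bound.

| Reports per slot | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Per-slot budget ($M\ge L+1$, $N\to\infty$) | 1.443 | 1.820 | 2.485 | 3.641 |
| Average budget ($M,N\to\infty$) | 1.763 | 2.346 | 3.327 | 4.982 |
| Upper bound of [5] ($N\to\infty$) | 2 | 3 | 5 | 9 |

Collecting the reports in bursts is thus strictly better than spreading them evenly.

The simulations in [1] use $M=N=4$ with two scheduled users, and the underlying pairwise scheme has $4/3$ DoF. For these dimensions in our model, the recursion of Appendix A achieves $54/31\approx1.742$. With eight users it achieves $1.816$. No number of additional users or antennas can raise the DoF above $2/\ln3\approx1.820$.

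## V. Conclusions

Under fast fading with coarse current CSIT, the many-user DoF is $L/\ln(1+L)$ for a per-slot budget and $M\ge L+1$. For an average budget and many antennas, it is the root of $D\ln D=\bar L$.

We have not determined the exact DoF for finite $N$, or for a per-slot budget with $M\le L$. The converse does not cover block fading, or current CSIT whose rate grows in proportion to $\log P$. The compression policy also needs very long blocks, and a short-block version would be of practical interest.

## Appendix A. The MAT Scheme with $L$ Reports per Slot

An *order-$j$ symbol* is a scalar known to the BS and wanted by a set of $j$ users. Let $q_j=\min\{L,N-j\}$.

Phase $j$ has one slot for each pair of disjoint user sets $S,A$ with $|S|=j$ and $|A|=q_j$. In that slot the BS sends $q_j+1$ symbols wanted by $S$ from $q_j+1$ antennas, and schedules $A$. By (1), any $q_j+1$ of the received combinations are almost surely independent. Each user in $S$ therefore needs only the $q_j$ combinations overheard by $A$, which the BS can compute from the reports.

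Within each set of $j+1$ users, every member has overheard the same number of combinations wanted by the other $j$. Take one combination $o_0,\dots,o_j$ from each member. The $j$ differences $o_1-o_0,\dots,o_j-o_0$ are order-$(j+1)$ symbols, and they let every member recover all $j+1$ combinations. The phases are repeated so that their inputs and outputs match.

If an order-$j$ symbol costs $jt_j$ slots in total, then

$$t_j=\frac1{q_j+1}\cdot\frac1j+\frac{q_j}{q_j+1}\,t_{j+1},\qquad t_N=\frac1N.$$

Backward induction gives $t_j\le1/j$. With $\rho=L/(L+1)$,

$$t_1=\frac1L\sum_{j=1}^{N-L}\frac{\rho^j}j+\rho^{N-L}\,t_{N-L+1}.$$

Since $\sum_{j\ge1}\rho^j/j=\ln(1+L)$, Lemma 1 follows. ∎

## Appendix B. Proof of Lemma 2

Put $m'=m/q$ and $e=Lm'd$. Choose a multiple $t$ of $q$ with $(1+1/t)^e\le1+\epsilon$, and let $\nu=t^e(q+1)/q$. Denote the $\nu$ instances by $\mathbf s_1,\dots,\mathbf s_\nu$.

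*1) Reporting slots.* For each $j$, use $m'$ reporting slots. In each of them send $\mathbf G\mathbf s_j$, with a fresh $M\times d$ standard Gaussian matrix $\mathbf G$. User $i$ obtains $\mathbf V'_{ij}\mathbf s_j$, where $\mathbf V'_{ij}\in\mathbb C^{m'\times d}$ is known from the reports. The $L\times M$ channel matrices almost surely have rank $L$, so the entries of all the $\mathbf V'_{ij}$ have a joint density.

Draw independent standard Gaussian matrices $\mathbf C_{ij}\in\mathbb C^{m'\times m}$ and set

$$\mathbf E_{ij}=\mathbf V'_{ij}-\mathbf C_{ij}\mathbf V_i.$$

The entries of all the pairs $(\mathbf E_{ij},\mathbf C_{ij})$ also have a joint density. Let $\omega_j\in\mathbb C^e$ list the entries of $\mathbf E_{1j},\dots,\mathbf E_{Lj}$.

*2) The second task.* Let $\mathcal P_t$ be the set of $t^e$ monomials in $e$ variables with every exponent below $t$. The BS forms

$$\mathbf s^+=\Big(\sum_j\psi(\omega_j)\,\mathbf s_j\Big)_{\psi\in\mathcal P_{t+1}},$$

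whose length $d^+=d(t+1)^e$ satisfies the claimed bound. User $i$ demands

$$\sum_j\psi(\omega_j)\mathbf V_i\mathbf s_j\quad\text{and}\quad\sum_j\psi(\omega_j)\mathbf E_{ij}\mathbf s_j,\qquad\psi\in\mathcal P_t.$$

These are $t^e(m+m')=\nu m$ scalars. A member of $\mathcal P_t$ multiplied by one variable lies in $\mathcal P_{t+1}$. Hence every demand is a linear function of $\mathbf s^+$ with deterministic coefficients.

*3) Decoding.* Put $\mathbf a_j=\mathbf V_i\mathbf s_j$. From its demands and its observations $\mathbf V'_{ij}\mathbf s_j$, user $i$ computes

$$\sum_j\psi(\omega_j)\mathbf a_j\quad\text{and}\quad\sum_j\psi(\omega_j)\mathbf C_{ij}\mathbf a_j,\qquad\psi\in\mathcal P_t. \tag{6}$$

This is a square linear system in $\mathbf a_1,\dots,\mathbf a_\nu$. Its determinant is a polynomial in the $\omega_j$ and $\mathbf C_{ij}$, so it suffices to find one point where it is nonzero.

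Distinct monomials are linearly independent. We can therefore choose the $\omega_j$ so that any $t^e$ columns of the $t^e\times\nu$ matrix $(\psi(\omega_j))$ are independent. Split the indices $j$ into blocks $0,\dots,q$ of size $t^e/q$. A kernel vector of this matrix that vanishes on one block must then be zero.

Split each $\mathbf a_j$ into $q$ pieces of length $m'$. Let $\mathbf C_{ij}=0$ on block $0$, and let $\mathbf C_{ij}$ select piece $l$ on block $l\ge1$.

Suppose that all sums in (6) vanish. Each coordinate of $(\mathbf C_{ij}\mathbf a_j)_j$ is a kernel vector vanishing on block $0$, so it is zero. Thus piece $l$ of $\mathbf a_j$ vanishes on block $l$. Its coordinates are also kernel vectors, so it vanishes for every $j$. The system is therefore nonsingular.

By Fubini's theorem, the matrices $\mathbf G$ and $\mathbf C_{ij}$ can be fixed in advance so that decoding succeeds for almost every channel realization. ∎

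## Appendix C. Proof of Proposition 2

Fix achievable rates and a code with $n$ sufficiently large. Put $J=\lceil\frac12\log P\rceil\ge2$. The letter $c$ denotes constants depending only on $M,N,c_0$. We write $\alpha\lesssim\beta$ for $\alpha\le\beta+cn(b+\log J)$.

### 1) Discretization

Define

$$o[k]=\lfloor X[k]/2^J\rfloor,\qquad x[k]=\lfloor X[k]\rfloor-2^Jo[k],\qquad y_i[k]=\lfloor\mathbf h_i[k]x[k]\rfloor.$$

Then $x[k]$ lies in the set $\mathcal X$ of vectors whose $2M$ real coordinates belong to $\{0,\dots,2^J-1\}$. The power constraint gives $\sum_kE\|o[k]\|^2\le cn$, and hence $H(o)\le cn$. We append $o$ to $\Omega$, so that still $H(\Omega)\lesssim0$.

The residual $r_i[k]=Y_i[k]-2^J\mathbf h_i[k]o[k]-y_i[k]$ has second moment at most $c$. It equals $Z_i[k]$ plus a function of $(W,\Omega,\mathbf H)$. Therefore

$$I(W_i;Y_i\mid y_i,\Omega,\mathbf H)\le h(r_i)-h(Z_i\mid W,\Omega,\mathbf H)\le cn+H(\Omega).$$

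With Fano's inequality, this gives

$$H(W_i\mid y_i,\Omega,\mathbf H)\lesssim0. \tag{7}$$

We also need two counting facts. For $x\in\mathcal X$, $\ell\in\{0,\dots,J\}$ and $g\in\mathbb C^{m\times M}$, let $y=\lfloor gx\rfloor$ and $\tilde y=\lfloor g\lfloor x/2^\ell\rfloor\rfloor$. Each entry of $y-2^\ell\tilde y$ has modulus at most $c2^\ell(1+\|g\|)$. So, given $(g,\ell)$:

- **(F1)** $\tilde y$ leaves at most $(c2^\ell(1+\|g\|))^{2m}$ possibilities for $y$.
- **(F2)** $y$ leaves at most $(c(1+\|g\|))^{2m}$ possibilities for $\tilde y$.

### 2) An entropy formula

The next lemma is a two-sided form of the aligned image sets argument of Davoodi and Jafar [8]. It is an entropy analogue of Rado's rank formula [12] and of the dimension profiles of [13].

**Lemma 3.** Let $x=(x_1,\dots,x_n)\in\mathcal X^n$ have law $\mu$. Let $g=(g_1,\dots,g_n)$ be random $m\times M$ matrices with $m\le N$. Let $Q$ be a law for $g$ under which all rows are independent and satisfy (1), and put $\kappa=\mathrm{KL}(P_{x,g}\|\mu\times Q)$.

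There is a map $x\mapsto\ell\in\{0,\dots,J\}^n$, depending only on $\mu$ and $m$, for which

$$\big|H(y\mid g)-H(v,\ell)-2mE|\ell|\big|\le c(\kappa+n\log J),$$

where $y_k=\lfloor g_kx_k\rfloor$, $v_k=\lfloor x_k/2^{\ell_k}\rfloor$ and $|\ell|=\sum_k\ell_k$.

*Proof.* Let $C_\ell(x)$ be the dyadic cell of all $x'$ with $\lfloor x'_k/2^{\ell_k}\rfloor=\lfloor x_k/2^{\ell_k}\rfloor$ for every $k$. Define

$$\Psi(x)=\max_\ell\,4^{-m|\ell|}\mu(C_\ell(x)),$$

and let $\ell(x)$ be the lexicographically first maximizer. We use the Donsker–Varadhan inequality: for positive $F$,

$$E\log F\le\kappa+\log E_{\mu\times Q}F. \tag{8}$$

By (8), $E\sum_k\log(1+\|g_k\|)\le\kappa+cn$. The upper bound on $H(y\mid g)$ now follows from (F1).

For the lower bound, let $\pi(x,g)$ be the $\mu$-measure of the inputs that give the same output as $x$ under $g$. Given $x$ and $x'$, let $\ell'_k$ be the least nonnegative integer such that all real coordinates of $x_k-x'_k$ have modulus below $2^{\ell'_k}$.

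Equal outputs require every entry of $g_k(x_k-x'_k)$ to have modulus at most $\sqrt2$. By (1), this event has $Q$-probability at most $c^n4^{-m|\ell'|}$. Moreover, $x'$ lies in the union $C^+_{\ell'}(x)$ of the at most $3^{2Mn}$ cells equal or adjacent to $C_{\ell'}(x)$. Hence

$$E_{\mu\times Q}\frac{\pi(x,g)}{\Psi(x)}\le c^n\sum_{\ell'}E_\mu\frac{\mu(C^+_{\ell'}(x))}{\mu(C_{\ell'}(x))}\le c^n(J+1)^n3^{2Mn}.$$

The last step holds because each expectation is at most $\sum_C\mu(C^+)\le3^{2Mn}$, where $C$ runs over the cells of shape $\ell'$.

Under $\mu\times Q$, $\pi$ is the conditional probability of $y$ given $g$. Data processing for relative entropy therefore gives $H(y\mid g)\ge-E\log\pi-\kappa$. Applying (8) to $\pi/\Psi$,

$$H(y\mid g)\ge-E\log\Psi(x)-2\kappa-cn\log J.$$

Finally, $-E\log\Psi(x)=-E\log\mu(C_\ell(x))+2mE|\ell|$. For each fixed $\ell$, the cell masses form a probability distribution. Gibbs' inequality thus gives

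$$-E\log\mu(C_\ell(x))\ge H(v\mid\ell)\ge H(v,\ell)-n\log(J+1).\qquad∎$$

### 3) What an unscheduled user can use

Given levels $\ell_i[k]\in\{0,\dots,J\}$, with $\ell_i[k]=J$ for $i\in A[k]$, define

$$u_i[k]=\tilde y_i[k]=y_i[k]\quad\text{if }i\in A[k],$$

$$u_i[k]=\lfloor x[k]/2^{\ell_i[k]}\rfloor,\quad\tilde y_i[k]=\lfloor\mathbf h_i[k]u_i[k]\rfloor\quad\text{if }i\notin A[k].$$

Let $\Theta$ consist of $\Omega$ and all the levels. Then $H(\Theta)\lesssim0$.

**Lemma 4.** The levels can be chosen as functions of $(W,\Omega,\mathbf H)$ so that, for every $i$,

$$H(W_i,u_i\mid\tilde y_i,\Theta,\mathbf H)\lesssim0.$$

*Proof.* Fix $i$. Let $z$ and $y'$ be the parts of $y_i$ in the slots where $i$ is scheduled and unscheduled, respectively. Let $g$ be the channels of user $i$ in its unscheduled slots, and let $g^c$ be all other channel vectors. Put

$$K=(\Omega,z,\mathbf H),\qquad\xi=(W_i,\Omega,z,g^c),$$

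so that $(\xi,g)$ is equivalent to $(W_i,K)$. Since $g$ is never reported, both $x$ and $\xi$ are functions of $(W,\Omega,g^c)$.

Apply Lemma 3 with $m=1$ to the unscheduled slots, conditionally on $\xi$. Take $Q$ to be the product of the original laws of the vectors in $g$. By convexity and the chain rule for relative entropy, the average value of $\kappa$ is at most

$$E\,\mathrm{KL}(P_{g|W,\Omega,g^c}\|Q)\le E\,\mathrm{KL}(P_{\mathbf H|W,\Omega}\|P_{\mathbf H})=I(\mathbf H;\Omega\mid W)\lesssim0.$$

The lemma supplies the levels $\ell$ of user $i$ in its unscheduled slots. Let $v$ and $\tilde y'$ be the parts of $u_i$ and $\tilde y_i$ in those slots. Then

$$\begin{aligned}
H(\tilde y',\ell\mid K)+2E|\ell|&\gtrsim H(y'\mid K)&&\text{by (F1)}\\
&\gtrsim H(W_i\mid K)+H(y'\mid W_i,K)&&\text{by (7)}\\
&\gtrsim H(W_i\mid K)+H(v,\ell\mid\xi)+2E|\ell|&&\text{by Lemma 3}\\
&\ge H(W_i,v,\ell\mid K)+2E|\ell|.
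\end{aligned}$$

Since $\tilde y'$ is a function of $(v,K)$, this gives $H(W_i,v\mid\tilde y',\ell,K)\lesssim0$, which implies the claim. ∎

### 4) Reduction to single slots

The variable $\Theta$ may depend on current and future channels. To control this dependence, put

$$\kappa_k(\theta)=E\big[\mathrm{KL}(P_{\mathbf H[k]\mid W,\mathbf H^{k-1},\Theta}\|P_{\mathbf H[k]})\ \big|\ \Theta=\theta\big].$$

Independence across slots gives

$$\sum_kE\kappa_k(\Theta)=I(\mathbf H;\Theta\mid W)\le H(\Theta)\lesssim0. \tag{9}$$

Let $F_B[k]=(W_B,\mathbf H^{k-1},u_B^{k-1})$. Given $\Theta$, both $F_B[k]$ and $x[k]$ are functions of $(W,\mathbf H^{k-1})$. Write $H_k(\cdot\mid\cdot)$ for an entropy of slot-$k$ variables that is additionally conditioned on $(\Theta,\mathbf H[k])$.

Fix $i\notin B$. We have $nR_i\lesssim H(W_i\mid W_B,\Theta,\mathbf H)$, so Lemma 4 gives

$$nR_i\lesssim H(\tilde y_i,u_B\mid W_B,\Theta,\mathbf H)-H(u_{B+i}\mid W_{B+i},\Theta,\mathbf H). \tag{10}$$

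The first term is at most $\sum_kH_k(\tilde y_i,u_B\mid F_B)$. For the second term, the chain rule gives, for any set $S$,

$$\sum_kH_k(u_S\mid F_S)-H(u_S\mid W_S,\Theta,\mathbf H)=\sum_kI(u_S^{k-1};\mathbf H[k]\mid W_S,\Theta,\mathbf H^{k-1})\lesssim0,$$

where the last step uses (9).

Given $(\Theta,\mathbf H[k])$, the variable $\tilde y_i[k]$ is a function of $u_i[k]$. Also $H_k(\tilde y_i\mid y_i)\le c$ by (F2). Hence

$$\begin{aligned}
H_k(y_i,u_B\mid F_B)+c&\ge H_k(\tilde y_i,u_B\mid F_B)+H_k(y_i\mid\tilde y_i,u_B,F_B)\\
&\ge H_k(\tilde y_i,u_B\mid F_B)+H_k(y_i\mid u_{B+i},F_{B+i}).
\end{aligned}$$

Substituting these estimates in (10),

$$nR_i\lesssim\sum_k\big[H_k(y_i,u_B\mid F_B)-H_k(y_i,u_{B+i}\mid F_{B+i})\big]. \tag{11}$$

### 5) Replacing the users by exchangeable ones

Fix $k$, condition on $\Theta=\theta$, and drop both from the notation. The schedule $A$ and the levels are now constants. Write $\kappa=\kappa_k(\theta)$, and let $S(i,B)$ be the bracket in (11) under this conditioning. Put

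$$a(B)=|B\cap A|,\qquad x_B=\lfloor x/2^{\min_{j\in B}\ell_j}\rfloor,\qquad x_\emptyset=0.$$

Then $u_B$ is equivalent to $(x_B,y_{B\cap A})$. With $C=(B\cap A)+i$, whether or not $i$ is scheduled,

$$S(i,B)=H(x_B,y_C\mid F_B,\mathbf H[k])-H(x_{B+i},y_C\mid F_{B+i},\mathbf H[k]).$$

Introduce fictitious outputs $\hat y_j=\lfloor\hat{\mathbf h}_jx\rfloor$ for $j\le N+1$. The $\hat{\mathbf h}_j$ are i.i.d. $\mathcal{CN}(0,\mathbf I)$ and independent of everything else, and all entropies below are conditioned on them. Write $\hat y^m=(\hat y_1,\dots,\hat y_m)$.

Let $\xi$ and $\zeta$ be functions of $(W,\mathbf H^{k-1})$, with $\zeta$ taking finitely many values. We claim that

$$\big|H(\zeta,y_C\mid\xi,\mathbf H[k])-H(\zeta,\hat y^{|C|}\mid\xi)\big|\le c(\kappa+\log J). \tag{12}$$

Indeed, $I(W,\mathbf H^{k-1};\mathbf H[k])\le\kappa$. So $H(\zeta\mid\xi,\mathbf H[k])$ is within $\kappa$ of $H(\zeta\mid\xi)$, and $H(y_C\mid\zeta,\xi,\mathbf H[k])$ is within $\kappa$ of $H(y_C\mid\zeta,\xi,\mathbf h_C)$. Now apply Lemma 3 with $n=1$ and $m=|C|$, conditionally on $(\zeta,\xi)$, once to the true channels and once to the fictitious ones. The map $\ell$ is the same in both applications, and the average divergences are at most $\kappa$ and $0$. This proves (12).

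Define

$$\Delta_j(B)=H(\hat y_j\mid\hat y^{j-1},F_B),\qquad\Phi(B)=H(x_B\mid\hat y^{a(B)+1},F_B).$$

By exchangeability and conditioning, $\Delta_j(B)$ is nonincreasing in both $j$ and $B$. Counting outputs gives $\Delta_1(\emptyset)\le2J+c$. Also $\Phi\ge0$ and $\Phi(\emptyset)=0$. From (12), the chain rule and $a(B+i)\ge a(B)$,

$$S(i,B)\le\sum_{j=1}^{a(B)+1}\big[\Delta_j(B)-\Delta_j(B+i)\big]+\Phi(B)-\Phi(B+i)+c(\kappa+\log J). \tag{13}$$

### 6) Random ordering

Let $\tau_1,\dots,\tau_N$ be i.i.d. uniform on $[0,1]$, independent of everything else, and put $B_i=\{j:\tau_j<\tau_i\}$.

The weight $w$ in (3) is nonincreasing, and $pw(p)$ is nondecreasing. It also satisfies

$$(1+jp)\,w(p)\le1+j\lambda\qquad(0\le j\le L), \tag{14}$$

because both sides are affine in $j$ and the inequality holds at $j=0$ and $j=L$.

**Lemma 5.** Let $|A|\le L$, and let $\Delta_j(B)\ge0$ be nonincreasing in $j$ and in $B$. Then

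$$E\sum_iw(\tau_i)\sum_{j=1}^{a(B_i)+1}\big[\Delta_j(B_i)-\Delta_j(B_i+i)\big]\le(1+\lambda|A|)\,\Delta_1(\emptyset).$$

*Proof.* For $0\le s<\Delta_1(\emptyset)$, let $r(B)$ be the number of $j\le|A|+1$ with $\Delta_j(B)>s$. It is nonincreasing in $B$. By integrating over $s$, it suffices to prove

$$E\sum_iw(\tau_i)\,\delta_i\le1+\lambda|A|,$$

where

$$\delta_i=\min\{a(B_i)+1,r(B_i)\}-\min\{a(B_i)+1,r(B_i+i)\}\ge0.$$

Call $B$ *saturated* if $r(B)\le a(B)$. Supersets of saturated sets are saturated, and the empty set is not saturated. Let $\sigma$ be the first $p$ at which $\{j:\tau_j\le p\}$ is saturated, with $\sigma=1$ if there is none.

If $\tau_i<\sigma$, then $r(B_i+i)\ge a(B_i)+1$, so $\delta_i=0$. Suppose user $i$ arrives at time $\sigma$, and put $r^+=r(B_i+i)\le a(B_i)+1$. Then $\delta_i\le a(B_i)+1-r^+$. Each later term is at most the corresponding decrease of $r$, so the later terms sum to at most $r^+$. Since $w$ is nonincreasing,

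$$\sum_iw(\tau_i)\,\delta_i\le w(\sigma)\Big(1+\sum_{i\in A}\mathbf 1\{\tau_i<\sigma\}\Big). \tag{15}$$

Let $\sigma_i$ be the value of $\sigma$ when $\tau_i$ is replaced by $0$. It is independent of $\tau_i$, and $\sigma_i\le\sigma$. If $\tau_i<\sigma_i$, then $\sigma=\sigma_i$. If $\tau_i\ge\sigma_i$, then $\sigma\le\tau_i$. Therefore

$$E\big[w(\sigma)\mathbf 1\{\tau_i<\sigma\}\big]=E\big[w(\sigma_i)\mathbf 1\{\tau_i<\sigma_i\}\big]=E[\sigma_iw(\sigma_i)]\le E[\sigma w(\sigma)].$$

The mean of (15) is thus at most $E[(1+|A|\sigma)w(\sigma)]$, and (14) completes the proof. ∎

### 7) Completion of the proof

Take $B=B_i$ in (11), multiply by $w(\tau_i)$, sum over $i$, and average over the arrival times. The left side becomes $nI_\lambda\sum_iR_i$.

On the right side, apply (13) for each $k$ and $\theta$. The weights do not increase along the arrival order, $\Phi\ge0$ and $\Phi(\emptyset)=0$. Summation by parts therefore gives

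$$\sum_iw(\tau_i)\big[\Phi(B_i)-\Phi(B_i+i)\big]\le0.$$

Lemma 5 bounds the terms in $\Delta$, and (9) bounds the error terms. We obtain

$$nI_\lambda\sum_iR_i\lesssim(2J+c)\sum_kE\big(1+\lambda|A[k]|\big)\le n(1+\lambda\bar L)(2J+c).$$

Dividing by $n$ and using $2J\le\log P+2$ proves Proposition 2. ∎
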